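# A Direct Convergence Proof for the Blahut–Arimoto Algorithms on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For any channel with finite alphabets and any strictly positive starting vector, the Blahut–Arimoto iteration is shown to reach capacity in the limit by means of one identity, two uses of $\log t\le t-1$, and a telescoping sum. No double maximum, Lagrange multiplier, Kuhn–Tucker condition, or compactness argument is needed for this. The inequality being summed also gives monotonicity and, with compactness, convergence of the probability vectors. A parallel computation handles rate-distortion functions, and constrained and multiply constrained problems follow, again for finite alphabets and positive starting vectors. The results are known and the underlying estimates are Arimoto's. The simplification lies in the steps removed, not in a new mechanism.**

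## I. Introduction

Blahut [1] and Arimoto [2] found a multiplicative iteration for computing the capacity $C$ of a discrete channel. Its convergence is Theorem 3 of [1]. Theorems 6 and 10 of [1] give the counterparts for a rate-distortion function $R(D)$ and a capacity-expense function $C(E)$. Theorems 13 and 14, stated there without proof, allow two constraints. This paper proves all five from first principles.

The argument in [1] tests a limit point against the Kuhn–Tucker conditions, and its last step has a gap. A product is said to diverge because a subsequence of its factors tends to a number above one, but such a product can tend to zero. Arimoto's argument instead telescopes the divergence from an optimal input to the current one, and it gives an error of order $1/N$ after $N$ steps. Csiszár [3] supplied a rigorous proof for $R(D)$. Csiszár and Tusnády [4] placed both iterations within a theory of alternating minimization, which includes convergence of the vectors. Later treatments use proximal methods and mirror descent [5], [6], or abstract forms of Arimoto's argument [7], [8].

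The shortest earlier proof known to me is Arimoto's, for example as arranged in [7, Sec. III]. That treatment extends mutual information to a function of two variables, solves both partial maximizations, identifies the resulting value with the logarithm of the normalizing constant, and then telescopes against an optimal input. Here the two-variable function and its maximizations are dropped. The logarithm of the update rule is averaged against two vectors, and the normalizing constant cancels on subtraction. What remains is the inequality

$$I(u)-I(p^{r+1})\le \sum_j u_j\log\frac{p_j^{r+1}}{p_j^r},$$

valid for every input distribution $u$. Each convergence statement comes from a choice of $u$. In particular, the rate-distortion proof needs no description of an optimal test channel.

The claim of simplicity is limited to this economy of steps and prerequisites. The telescoped quantity and the two estimates are those of [2], and I have not found a proof that avoids them. The displayed inequality is an instance of the three-point inequality of Bregman proximal methods [9], [10], and its use in Theorem 2 follows [10]. The treatment of rate-distortion through joint distributions appears in [4] and [11]. No result of these papers is assumed below, and continuous alphabets are not treated.

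## II. Capacity of a Discrete Channel

All alphabets are finite, logarithms are natural, and terms of weight zero are omitted from sums. Let $Q_{k|j}$ be the probability of output $k$ given input $j$, and discard outputs that can never occur. For an input distribution $u$ with output distribution $v=uQ$, write

$$I(u)=\sum_{j,k}u_jQ_{k|j}\log\frac{Q_{k|j}}{v_k},\qquad C=\sup_u I(u).$$

One step of the algorithm takes a strictly positive $p$, with output distribution $q=pQ$, to the strictly positive vector

$$p'_j=\frac{p_jc_j}{Z},\qquad c_j=\exp\sum_kQ_{k|j}\log\frac{Q_{k|j}}{q_k},\qquad Z=\sum_jp_jc_j. \tag{1}$$

The following is Theorem 3 of [1], with an explicit bound.

*Theorem 1:* Let $p^0,p^1,\dots$ be generated by (1), and suppose $\mu=\min_jp_j^0>0$. Then

$$\sum_{r\ge1}\,[C-I(p^r)]\le\log(1/\mu).$$

In particular, $I(p^r)\to C$.

*Proof:* By (1), for every $j$,

$$\log Z=\sum_kQ_{k|j}\log\frac{p_jQ_{k|j}}{p'_jq_k}.$$

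Average this against any $u$ and subtract it from $I(u)$ to get

$$I(u)-\log Z=\sum_{j,k}u_jQ_{k|j}\log\frac{p'_jq_k}{p_jv_k}. \tag{2}$$

Since $\log t\le t-1$ gives $\sum_kv_k\log(q_k/v_k)\le0$, the right side is at most $\sum_ju_j\log(p'_j/p_j)$. When $u=p'$, the same inequality in the form $\log t\ge1-1/t$ shows that the right side is at least

$$1-\sum_{j,k}p_jQ_{k|j}\frac{v_k}{q_k}=1-\sum_kv_k=0.$$

Subtracting the second estimate from the first,

$$I(u)-I(p')\le\sum_ju_j\log\frac{p'_j}{p_j}. \tag{3}$$

Summing over the first $N$ steps,

$$\sum_{r=1}^N[I(u)-I(p^r)]\le\sum_ju_j\log\frac{p_j^N}{p_j^0}\le\log(1/\mu).$$

Take the supremum over $u$ and let $N\to\infty$. The terms $C-I(p^r)$ are nonnegative, so they tend to zero. ∎

This completes the proof of the main theorem. Inequality (3) has further consequences, which we state in a form that the later sections can share.

*Theorem 2:* Let $f$ be continuous on a closed set $S$ of probability vectors on a finite alphabet. Let $x^0,x^1,\dots$ be strictly positive members of $S$ such that

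$$f(u)-f(x^{r+1})\le\sum_iu_i\log\frac{x_i^{r+1}}{x_i^r}\qquad\text{for all }u\in S,\ r\ge0. \tag{4}$$

Put $\mu=\min_ix_i^0$. Then

a) $f(x^r)$ is nondecreasing;

b) $\max_Sf-f(x^N)\le N^{-1}\log(1/\mu)$ for $N\ge1$;

c) $x^r$ converges to a maximizer of $f$.

*Proof:*

a) Take $u=x^r$. The right side of (4) is then at most $\sum_i(x_i^{r+1}-x_i^r)=0$.

b) Sum (4) over $0\le r<N$. By a), the left side is at least $N[f(u)-f(x^N)]$. The right side is at most $\log(1/\mu)$.

c) Take $u$ to be a limit point of the sequence. It maximizes $f$ by b), so the left side of (4) is nonnegative. Hence the continuous function

$$G(x)=\prod_{i:\,u_i>0}(x_i/u_i)^{u_i}$$

is nondecreasing along the sequence. It follows that $G(w)=G(u)=1$ at every limit point $w$. The inequality of the arithmetic and geometric means gives

$$G(w)\le\sum_{i:\,u_i>0}w_i\le1,$$

with equality throughout only if $w=u$. So $u$ is the only limit point, and $x^r\to u$ by compactness. ∎

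*Corollary 1:* Under the hypothesis of Theorem 1, $I(p^r)$ is nondecreasing, $C-I(p^N)\le N^{-1}\log(1/\mu)$, and $p^r$ converges to a capacity-achieving distribution.

*Proof:* The function $I$ is continuous, and (3) is (4) with $f=I$. ∎

## III. Rate-Distortion Function of a Discrete Source

Let $p$ now be a source distribution, with letters of probability zero discarded, and let $\rho_{jk}$ be a real distortion matrix. Let $S$ be the set of joint distributions $u_{jk}$ whose first marginal is $p$. For $u\in S$ with second marginal $v$, write

$$I(u)=\sum_{j,k}u_{jk}\log\frac{u_{jk}}{p_jv_k},\qquad d(u)=\sum_{j,k}u_{jk}\rho_{jk}.$$

Then $R(D)=\min\{I(u):u\in S,\ d(u)\le D\}$.

Fix a real $s\le0$ and put $A_{jk}=\exp(s\rho_{jk})$. From an output distribution $q^r$, the algorithm forms

$$x_{jk}^{r+1}=\frac{p_jA_{jk}q_k^r}{Z_j^r},\qquad Z_j^r=\sum_kA_{jk}q_k^r,\qquad q_k^{r+1}=\sum_jx_{jk}^{r+1}. \tag{5}$$

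Thus $x^{r+1}$ is the joint distribution of the source and the test channel called $Q(q^r)$ in [1]. Set $x_{jk}^0=p_jq_k^0$, so that each $x^r$ lies in $S$ and has second marginal $q^r$. The next result contains Theorem 6 of [1].

*Theorem 3:* If $q^0$ is strictly positive, then $x^r$ converges to a minimizer $x^*$ of $I-sd$ on $S$. With $D_s=d(x^*)$,

$$d(x^r)\to D_s,\qquad I(x^r)\to R(D_s),$$

and the line of slope $s$ through $(D_s,R(D_s))$ supports the $R(D)$ curve.

*Proof:* Let $f=sd-I$. Write $x,x',q,Z_j$ for $x^r,x^{r+1},q^r,Z_j^r$, all of which are strictly positive. By (5),

$$\log Z_j=\log\frac{p_jA_{jk}q_k}{x'_{jk}}$$

for all $j,k$. Average this against any $u\in S$ and subtract it from $f(u)$ to get

$$f(u)-\sum_jp_j\log Z_j=\sum_{j,k}u_{jk}\log\frac{x'_{jk}v_k}{u_{jk}q_k}. \tag{6}$$

The two estimates of Theorem 1 now exchange roles. The right side of (6) is at most $\sum_{j,k}u_{jk}\log(x'_{jk}/x_{jk})$, because

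$$\sum_{j,k}u_{jk}\log\frac{x_{jk}v_k}{u_{jk}q_k}\le\sum_{j,k}x_{jk}\frac{v_k}{q_k}-1=0.$$

When $u=x'$, it equals $\sum_kv_k\log(v_k/q_k)\ge0$. Subtraction gives (4), so $x^r$ converges to a maximizer $x^*$ of $f$.

If $u\in S$ and $d(u)\le D$, then, since $s\le0$,

$$I(u)\ge I(x^*)+s[d(u)-D_s]\ge I(x^*)+s(D-D_s).$$

Hence $R(D)\ge I(x^*)+s(D-D_s)$. Equality holds at $D=D_s$, where $x^*$ is admissible. The limits follow from the continuity of $I$ and $d$. ∎

## IV. Capacity Under an Expense Constraint

Return to the notation of Section II. Give input $j$ a real expense $e_j$, and put

$$e(u)=\sum_ju_je_j,\qquad C(E)=\max\{I(u):e(u)\le E\}.$$

The constrained algorithm is (1) with $c_j$ multiplied by $\exp(-se_j)$.

*Theorem 4:* If $0\le s<\infty$ and $p^0$ is strictly positive, then $p^r$ converges to a maximizer $p^*$ of $I-se$. With $E_s=e(p^*)$,

$$e(p^r)\to E_s,\qquad I(p^r)\to C(E_s),$$

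and the line of slope $s$ through $(E_s,C(E_s))$ supports the $C(E)$ curve.

*Proof:* The extra factor replaces $I(u)$ by $I(u)-se(u)$ on the left of (2) and leaves the right side unchanged. Therefore (4) holds for $f=I-se$, and Theorem 2 supplies $p^*$. If $e(u)\le E$, then $I(u)\le I(p^*)+s(E-E_s)$. Hence $C(E)\le I(p^*)+s(E-E_s)$, with equality at $E=E_s$. Continuity gives the limits. ∎

Theorem 10 of [1] also admits $s=\infty$, under the normalization $\min_je_j=0$. The factor $\exp(-se_j)$ is then one on letters of zero expense and zero on the others. After one step the iteration is (1) on the letters of zero expense, started from a positive vector. Thus $e(p^r)=0$ for $r\ge1$, and $I(p^r)\to C(0)$ by Theorem 1.

## V. Several Constraints

Define $C(E^1,E^2)$ and $R(D^1,D^2)$ by imposing two expense or two distortion constraints together. Theorems 13 and 14 of [1] are obtained as follows.

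*Corollary 2:* Let the starting vector be strictly positive and let $s_1,s_2$ be finite.

a) If $s_1,s_2\ge0$ and $c_j$ is multiplied by $\exp(-s_1e_j^1-s_2e_j^2)$, then $(e^1(p^r),e^2(p^r))$ has a limit $(E^1,E^2)$, and $I(p^r)\to C(E^1,E^2)$.

b) If $s_1,s_2\le0$ and $A_{jk}=\exp(s_1\rho_{jk}^1+s_2\rho_{jk}^2)$, then $(d^1(x^r),d^2(x^r))$ has a limit $(D^1,D^2)$, and $I(x^r)\to R(D^1,D^2)$.

In both cases the plane with slopes $(s_1,s_2)$ supports the surface at the limit.

*Proof:*

a) Apply Theorem 4 with $s=1$ and $e=s_1e^1+s_2e^2$, and put $E^i=e^i(p^*)$. Every $u$ satisfies

$$I(u)\le I(p^*)+\sum_is_i[e^i(u)-E^i].$$

This gives both $I(p^*)=C(E^1,E^2)$ and the supporting plane.

b) Apply Theorem 3 with $s=-1$ and $\rho=-s_1\rho^1-s_2\rho^2$, and put $D^i=d^i(x^*)$. Every $u\in S$ satisfies

$$I(u)\ge I(x^*)+\sum_is_i[d^i(u)-D^i],$$

and the conclusion follows in the same way. ∎

An infinite multiplier in a) deletes letters, as in Section IV, and the corollary then applies to those that remain. At least one letter must remain for the iteration to be defined.

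## VI. Examples

The first example shows why Theorem 3 needs convergence of the vectors and not merely of $I-sd$. Take an equiprobable binary source, $s=-1$, and the distortions for which

$$A=\begin{pmatrix}1&1/3&2/3\\1/3&1&2/3\end{pmatrix}.$$

For each $0<t<1$, the vector $q=(t/2,\,t/2,\,1-t)$ is fixed by (5). Its mutual information is $t[\log2-h(1/4)]$, where $h$ is the binary entropy. The curve therefore has a straight segment on which $I-sd$ is constant, and the point reached depends on $q^0$.

The second example shows that an argument of the present form needs both of its estimates. Let $f=\gamma H$, where $H$ is entropy, and let $p'_j=p_j^{1-\gamma}/Z$, with $Z$ the normalizing constant. The analog of (2) is

$$f(u)-\log Z=\sum_ju_j\log\frac{p'_j}{p_j}-\gamma\sum_ju_j\log\frac{u_j}{p_j}.$$

The case $\gamma=1$ is the noiseless channel. For $\gamma=2$ the upper estimate holds but the lower one fails, and the iteration alternates forever between $(1/3,2/3)$ and $(2/3,1/3)$. For $\gamma=-1$ the lower estimate holds but the upper one fails, and the uniform distribution is a fixed point although it minimizes $f$.
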